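# A Short Proof of the Convergence Rate Estimate for the Gradient Method with Diagonal Scaling of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A diagonal metric is an inexpensive remedy for badly scaled variables in large minimization problems. Tovbis, Krutikov and Kazakovtsev introduced a gradient method whose diagonal metric is learned from gradient differences. They showed that, with exact line search, it converges linearly on strongly convex functions with a Lipschitz gradient. Their proof estimates the trace and the determinant of the inverse metric and quotes a separate descent theorem. We give a shorter, self-contained proof under the same assumptions, which follows a single number: the smallest diagonal element. By the pigeonhole principle, this element must decay geometrically. By a one-line inequality, it can decay only as far as the gradient changes, and changes of the gradient reduce the function. The resulting estimate is slightly stronger than the original one. With one more textbook inequality, and for the same class of functions, the argument replaces the squared condition number by its first power and extends to steps satisfying the Wolfe conditions.

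**Keywords:** gradient method; diagonal metric; scaling of variables; linear convergence

## 1. Introduction

Large problems of data fitting, control and design often reduce to the minimization of a smooth function. We deal with the unconstrained minimization of a strongly convex function $f(x)$, $x\in R^n$, with a Lipschitz gradient.

When the level surfaces of $f$ are elongated, steepest descent is slow, and it is customary to change the metric during the computation. A standard way to analyze such methods is due to Powell [1], who played an upper bound for the trace of a quasi-Newton matrix against a lower bound for its determinant. In Ref. [2], the two quantities were merged into one potential function.

Shor's r-algorithm [3] changes the metric by dilating the space along the difference of two successive gradients. In Ref. [4], its linear convergence was proved for convex quadratic functions of two variables. Linear rates on strongly convex functions with a Lipschitz gradient were obtained for quasi-Newton methods in [5], for a subgradient method with a variable metric in [6], and for the r-algorithm in [7].

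These methods store a full matrix, whereas a diagonal metric needs only $n$ numbers. In Ref. [8], diagonal metrics built from secant ratios are studied, and a linear rate is derived from fixed upper and lower bounds on their elements. In Ref. [9], Tovbis, Krutikov and Kazakovtsev kept only the diagonal part of Shor's transformation, for which there is no fixed positive lower bound. Their main result ([9], Theorem 3) is a linear rate for this method with exact line search. Its proof, the only one known to us, applies the trace and determinant technique to the inverse matrices and uses a descent theorem from [5,6].

The contribution of the present paper is a simpler proof of that result. Each iteration distributes one unit of weight among the $n$ coordinates and shrinks every diagonal element according to its share. After $N$ iterations, some coordinate has received weight at least $N/n$, so the smallest element is exponentially small. On the other hand, the smallest element can fall only when the gradient changes. These two observations replace the inverse matrices, the trace, the determinant and the inequality between the arithmetic and geometric means. From [9] we retain the plan of bounding the accumulated relative change of the gradient from below, and the way in which exact line search is used. No result of [5–7,9] is assumed.

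Section 2 recalls the method, and Section 3 contains the entire proof. Section 4 gives two extensions, which are not needed for that proof. Section 5 compares the two proofs, and Section 6 sums up.

## 2. Gradient Method with a Diagonal Scaling Matrix

Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $y_k=g_k-g_{k+1}$ and $H_k=\operatorname{diag}(h_{k,1},\dots,h_{k,n})$. Given a point $x_0$ and a parameter $0<\beta<1$, the method of [9] makes the step

$$x_{k+1}=x_k-\gamma_k s_k,\qquad s_k=H_kg_k,\qquad \gamma_k=\operatorname*{argmin}_{\gamma} f(x_k-\gamma s_k),\tag{1}$$

and then transforms the diagonal elements:

$$h_{k+1,i}=(1-\beta z_{k,i})\,h_{k,i},\qquad z_{k,i}=\frac{h_{k,i}\,y_{k,i}^2}{(y_k,H_ky_k)},\qquad i=1,\dots,n.\tag{2}$$

We call the numbers $z_{k,i}$ weights. By their definition,

$$z_{k,i}\ge 0,\qquad \sum_{i=1}^n z_{k,i}=1,\qquad\text{and hence}\qquad h_{k+1,i}\ge(1-\beta)h_{k,i}.\tag{3}$$

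The initial matrix is any positive diagonal matrix. As in [9], the numbers $0<m_0\le M_0$ bound the spectrum of its inverse, that is,

$$1/M_0\le h_{0,i}\le 1/m_0,\qquad i=1,\dots,n.\tag{4}$$

If $g_k=0$, the process stops at the minimum point and the rate estimates hold trivially from then on. We therefore consider only iterations with $g_k\ne0$. For these, inequality (6) below shows that the denominator in (2) is positive, and (3) keeps the diagonal elements positive.

## 3. On the Convergence Rate of the Method with Exact Line Search

Denote

$$\mu_k=\min_i h_{k,i},\qquad t_k=\frac{\|y_k\|^2}{\|g_k\|^2},\qquad T_N=\sum_{k=0}^{N-1}t_k,\qquad c=\frac{\beta}{1-\beta}.$$

**Theorem 1.** *Let $f$ be differentiable and $0<\beta<1$. After $N$ iterations of the process (1), (2) with an initial matrix satisfying (4),*

$$\frac{1}{M_0}\,e^{-cT_N}\;\le\;\mu_N\;\le\;\frac{1}{m_0}\,e^{-\beta N/n}.\tag{5}$$

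**Proof of Theorem 1.** By (3), the weights of the first $N$ iterations add up to $N$. Hence $\sum_{k<N}z_{k,i}\ge N/n$ for some coordinate $i$. For this coordinate, the inequality $1+p\le e^p$ gives the upper bound:

$$\mu_N\le h_{N,i}=h_{0,i}\prod_{k<N}(1-\beta z_{k,i})\le \frac1{m_0}\,e^{-\beta N/n}.$$

For the lower bound, consider one iteration. Drop the index $k$ and mark the index $k+1$ by a plus sign. Exact line search gives $(Hg,g^+)=0$, so

$$(y,Hy)=(g,Hg)+(g^+,Hg^+)\ge\mu\|g\|^2.\tag{6}$$

Thus $\mu z_i\le h_iy_i^2/\|g\|^2\le t\,h_i$ for every $i$. Using $\mu\le h_i$ and then (3), we find

$$\mu=(1-\beta z_i)\mu+\beta\mu z_i\;\le\; h_i^++\beta t\,h_i\;\le\;(1+ct)\,h_i^+ .\tag{7}$$

Therefore $\mu^+\ge e^{-ct}\mu$. Since $\mu_0\ge1/M_0$, the lower bound follows. $\square$

We now state the assumptions on the function, which are those of [9].

**Condition 1.** *The function $f$ is differentiable, and there are constants $\rho,L>0$ such that, for all $u,v\in R^n$,*

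$$f(v)\ge f(u)+(\nabla f(u),v-u)+\frac{\rho}{2}\|v-u\|^2,\tag{8}$$

$$\|\nabla f(v)-\nabla f(u)\|\le L\|v-u\|.\tag{9}$$

In [9], strong convexity is written as $f(\alpha v+(1-\alpha)u)\le\alpha f(v)+(1-\alpha)f(u)-\alpha(1-\alpha)\rho\|v-u\|^2/2$ for $\alpha\in[0,1]$. Subtracting $f(u)$, dividing by $\alpha$ and letting $\alpha\to0$ gives (8). Let $x^*$ be the minimum point and $f^*=f(x^*)$.

**Theorem 2.** *Suppose that Condition 1 holds, $0<\beta<1$, and $H_0$ satisfies (4). Then, for every $N\ge1$, the process (1), (2) satisfies*

$$f_N-f^*\le(f_0-f^*)\exp\left\{-q\,\frac{1-\beta}{\beta}\left[\frac{\beta N}{n}-\ln\frac{M_0}{m_0}\right]\right\}\tag{10}$$

*with $q=\rho^2/L^2$.*

**Proof of Theorem 2.** We use (8) twice. For $u=x_k$, its right-hand side is at least $f_k-\|g_k\|^2/(2\rho)$, so the choice $v=x^*$ gives

$$\|g_k\|^2\ge2\rho\,(f_k-f^*).\tag{11}$$

For $u=x_{k+1}$ and $v=x_k$, the linear term vanishes because the line search is exact. With (9) and (11), this yields

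$$f_k-f_{k+1}\ge\frac\rho2\|x_k-x_{k+1}\|^2\ge\frac{\rho}{2L^2}\|y_k\|^2\ge q\,t_k\,(f_k-f^*).\tag{12}$$

Hence $f_{k+1}-f^*\le e^{-qt_k}(f_k-f^*)$, and so $f_N-f^*\le e^{-qT_N}(f_0-f^*)$. Comparing the two ends of (5) gives $cT_N\ge\beta N/n-\ln(M_0/m_0)$, which proves (10). $\square$

Under the same assumptions, Theorem 3 of [9] asserts that

$$f_{k+1}-f^*\le(f_0-f^*)\exp\left\{-\frac{\rho^2(k+1)}{L^2n}\left[\frac{(1-\beta)\ln(1+\beta)}{\beta}+\frac{n(1-\beta)\ln(m_0/M_0)}{(k+1)\beta}\right]\right\}.\tag{13}$$

This is (10) for $N=k+1$, with $\beta N/n$ replaced by the smaller number $N\ln(1+\beta)/n$. Thus Theorem 2 implies (13) in full.

The algorithm in [9] also admits $\beta=0$, where (13) has meaning only as a limit. The limiting bound is nontrivial only if $m_0=M_0$. In that case $H_k$ is a multiple of the identity, (6) gives $t_k\ge1$, and the bound follows from (12).

## 4. A Sharper Constant and Inexact Line Search

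In Ref. [9], inexact line search is left for future study. We consider steps $\gamma_k>0$ satisfying the Wolfe conditions [10]

$$f_k-f_{k+1}\ge\sigma_1\gamma_k(g_k,s_k),\qquad (g_{k+1},s_k)\le\sigma_2(g_k,s_k),\tag{14}$$

with fixed $0<\sigma_1<\sigma_2<1$. In this section only, we use the following standard fact ([11], Theorem 2.1.5). If $f$ is convex and differentiable on $R^n$ and satisfies (9), then for all $u,v$,

$$f(v)\ge f(u)+(\nabla f(u),v-u)+\frac1{2L}\|\nabla f(v)-\nabla f(u)\|^2.\tag{15}$$

**Theorem 3.** *Under the assumptions of Theorem 2, estimate (10) holds with $q=\rho/L$. If the exact steps in (1) are replaced by any steps satisfying (14), it holds with*

$$q=\frac{\sigma_1(1-\sigma_2)^2}{1-\sigma_1}\cdot\frac{\rho}{L}.$$

**Proof of Theorem 3.** For exact steps, take $u=x_{k+1}$ and $v=x_k$ in (15). Together with (11), this gives

$$f_k-f_{k+1}\ge\frac{\|y_k\|^2}{2L}\ge\frac\rho L\,t_k\,(f_k-f^*),$$

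which replaces (12) in the proof of Theorem 2.

For Wolfe steps, the second condition in (14) means that $(y,Hg)\ge(1-\sigma_2)(g,Hg)$. By the Cauchy–Schwarz inequality,

$$(y,Hy)\ge\frac{(y,Hg)^2}{(g,Hg)}\ge(1-\sigma_2)^2\mu\|g\|^2 .$$

The line search enters the proof of Theorem 1 only through (6). Therefore (5) holds with $T_N/(1-\sigma_2)^2$ in place of $T_N$. Next, (15) with $u=x_k$, $v=x_{k+1}$ and the first condition in (14) give

$$\frac{\|y_k\|^2}{2L}\le\gamma_k(g_k,s_k)-(f_k-f_{k+1})\le\frac{1-\sigma_1}{\sigma_1}\,(f_k-f_{k+1}).$$

By (11), it follows that

$$f_k-f_{k+1}\ge\frac{\sigma_1}{1-\sigma_1}\,\frac\rho L\,t_k\,(f_k-f^*)=q\,\frac{t_k}{(1-\sigma_2)^2}\,(f_k-f^*).$$

The proof now ends as that of Theorem 2, with $t_k/(1-\sigma_2)^2$ in place of $t_k$. $\square$

## 5. Discussion

Table 1 compares the proof in Section 3 with the original one.

**Table 1.** Steps in the two proofs of estimate (13).

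| Step | Ref. [9] | Section 3 |
|---|---|---|
| Quantities followed | Trace and determinant of $H_k^{-1}$ | Smallest diagonal element of $H_k$ |
| The metric must change | Growth of the determinant, transferred to the trace by the inequality of means | Pigeonhole principle |
| The metric changes only with the gradient | Inversion of (2), an auxiliary scalar inequality, a trace estimate, and comparison of the trace with the largest eigenvalue | Inequality (7) |
| Changes of the gradient reduce $f$ | Quoted from [5,6] | Proved in (11) and (12) |

The weights $z_i$, the ratios $t_k$ and the identity in (6) already appear in [9]. The bound $f_N-f^*\le e^{-\rho^2T_N/L^2}(f_0-f^*)$ is the descent theorem of [5,6], reproved here for completeness. The new part is the two-sided estimate (5). The general idea of confronting two estimates of the metric goes back at least to Powell [1]. Expressing one coordinate through its accumulated losses is familiar from the analysis of multiplicative weights [12].

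The simplification is possible because the eigenvectors of a diagonal matrix never move, so each eigenvalue can be followed separately. For the same reason, the pigeonhole step does not apply as it stands to the full-matrix r-algorithm. Like Theorem 3 of [9], our results concern the transformation (2) itself. They do not cover the variant with a lower threshold on the diagonal elements or the conjugate gradient variant, both of which are tested numerically in [9].

## 6. Conclusions

On strongly convex functions with a Lipschitz gradient, the linear convergence of the diagonally scaled gradient method with exact line search follows from two bounds on the smallest diagonal element and two substitutions into the strong convexity inequality. This proves the estimate of [9] under its original assumptions, with $\beta$ in place of $\ln(1+\beta)$. With the standard inequality (15), the same reasoning improves $\rho^2/L^2$ to $\rho/L$ and gives a linear rate for Wolfe steps.
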